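\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Haus}{\mathcal{H}^{n-1}}
\newcommand{\DMM}{[\partial\mathcal{M}]_-}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Int}{\mathsf{int}}

\title{On the Generic Rectifiability of Invariance Barriers\\ in Disturbance-Affine Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximal robust positively invariant set of a smooth system $\dot x=f_0(x)+B(x)d$ in a compact set given by regular constraints, without assuming finite determination. If there is no disturbance, its boundary can be fractal. We show that a typical disturbance rules this out, even if it is scalar and arbitrarily small. For every drift with at most countably many zeros, almost every $B$, and every convex body $D$ of disturbance values, the boundary lies in countably many Lipschitz hypersurfaces. If the drift has cyclic Jacobians at its zeros and $\partial D$ avoids a countable set, finitely many suffice, and the boundary's area is bounded uniformly in the horizon. The set is then the largest region of finite perimeter, within the constraints, whose normal satisfies the Hamiltonian inequality almost everywhere. Rectifiability cannot be improved to subanalyticity, which fails on an open set of analytic systems.
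\end{abstract}

\noindent\emph{Key words:} invariant sets, barriers, nonlinear systems, singular trajectories, finite perimeter

\section{Introduction}

Invariant sets are the usual certificate that a disturbed system respects its constraints, \cite{Blanchini}, and the largest such certificate is the \emph{maximal robust positively invariant set} (MRPI). For stable linear systems in discrete time it is, under mild conditions, obtained after finitely many steps, \cite{KG,WA}. For nonlinear systems in continuous time, Esterhuizen, Aschenbruck and Streif \cite{EAS} used the theory of barriers, \cite{DDL}, to study the \emph{invariance barrier}, the part of the MRPI's boundary that lies strictly inside the constraints. They showed that it is traced by extremals of the maximum principle. Their theorem assumes that the set is determined on a finite horizon, and its conditions are only necessary. One would like to know whether the barrier is a hypersurface at all when the horizon is infinite, and which extremals belong to it. The first question is a real one: if the disturbance is absent and the forbidden region surrounds an attractor, the barrier is a basin boundary, and these are often fractal, \cite{MGOY}.

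In this paper we show that invariance barriers of disturbance-affine systems are generically not fractal. Fix any smooth drift $f_0$ with at most countably many zeros. For almost every input matrix $B(x)$, and then for every convex body of disturbance values, the barrier is contained in countably many Lipschitz hypersurfaces. There is no restriction on the dimension, the number of inputs or the amplitude. Under two further conditions, which concern only equilibria, the barrier has finite area. This yields a characterisation of the MRPI that is both necessary and sufficient, and in which nothing has to be checked at corners or stopping points. The regularity statements also hold for barriers of admissible sets, for reachable sets and for minimal invariant sets.

The closest results assume that the velocity set has interior points. Reachable sets then have, under further hypotheses, interior balls or cones and finite perimeter, \cite{CF,CC,Lorenz,BCLM}. Work on the boundaries of attractors with bounded noise, such as \cite{KLR}, also uses full-dimensional noise. For fewer inputs, there are regularity results for normal linear systems and for planar systems near an equilibrium, \cite{CN}. Davydov \cite{Davydov} proved a H\"older-type property for attainability boundaries of generic systems, which does not bound their dimension by $n-1$. To our knowledge, generic rectifiability with a single input in arbitrary dimension was not known.

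The obstacle is the presence of singular trajectories, along which the linearised reachable set is flat. They cannot be removed by perturbation, but Bonnard and Kupka \cite{BK} and Chitour, Jean and Tr\'elat \cite{CJT} showed that generically the nonconstant ones have corank one. We follow their strategy of differentiating the switching function and counting conditions on jets. We need a stronger conclusion, with the drift fixed and with saturation against any convex set excluded. The other main step is a connectedness argument that produces interior cones of uniform size near singular trajectories, without any second-order condition.

Section~\ref{sec:system} introduces the system. Section~\ref{sec:cone} proves the cone property of reachable sets, and Section~\ref{sec:boundary} applies it to invariant sets. Section~\ref{sec:generic} shows that our assumptions are generic. The main results, Theorems~\ref{thm:main} and~\ref{thm:exact}, are in Section~\ref{sec:main}. Section~\ref{sec:examples} gives two examples and Section~\ref{sec:conclusion} concludes.

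\section{System Formulation and Assumptions}\label{sec:system}

Let $n\ge2$ and $m\ge1$. The system and its constraints are
\begin{align}
\dot x(t)&=f(x(t),d(t))\triangleq f_0(x(t))+B(x(t))d(t),\qquad d(t)\in D,\label{eq:sys}\\
g_i(x(t))&\le0,\qquad i=1,\dots,\ell,
\end{align}
with $x(t)\in\RR^n$, $D\subset\RR^m$ and $d$ measurable. The columns of $B$ are $f_1,\dots,f_m$. We write $G\triangleq\{x:g_i(x)\le0\ \forall i\}$, $G_-\triangleq\{x:g_i(x)<0\ \forall i\}$ and $G_0\triangleq G\setminus G_-$. We assume:
\begin{description}
\item[(A1)] The maps $f_0$ and $B$ are $C^\infty$, and $D$ is a convex body: compact and convex with nonempty interior.
\item[(A2)] The set $G$ is compact, each $g_i$ is $C^1$, and $\nabla g_i\ne0$ where $g_i=0$.
\end{description}

A \emph{process} is a pair $(x,d)$ that solves \eqref{eq:sys} on an interval of positive length. It is \emph{constant} if $x$ is constant. For $t>0$, let $R_t(S)$ be the set of final points of processes of duration $t$ that start in $S$. Let $R_{-t}(S)$ be the set of initial points of those that end in $S$.

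For $T\in[0,\infty]$, let $\M_T$ be the set of points of $G$ from which no process of duration at most $T$ leaves $G$. It is compact. A set is \emph{robust positively invariant} (RPI) if no process leaves it, so $\M\triangleq\M_\infty$ is the MRPI. The invariance barrier is $\DMM\triangleq\partial\M\cap G_-$. We do not assume \emph{finite determination}, that is, $\M=\M_T$ for some $T<\infty$. The \emph{admissible set} $\A$ consists of the points from which some process stays in $G$ forever.

An \emph{adjoint} of a process is a solution of
\begin{equation}\label{eq:adj}
\dot\lambda(t)=-\Big(\frac{\partial f}{\partial x}(x(t),d(t))\Big)^T\lambda(t).
\end{equation}
The Hamiltonian is $H(x,\lambda)\triangleq\max_{e\in D}\lambda^Tf(x,e)$.

\begin{definition}
An adjoint $\lambda$ is \emph{maximising} if $\lambda^Tf(x,d)=H(x,\lambda)$ almost everywhere, and \emph{singular} if $\lambda^TB(x)\equiv0$. A process is \emph{regular} if it has no nonzero singular adjoint. It is \emph{simple} if it is regular, or if all its maximising adjoints are multiples of one singular adjoint.
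\end{definition}

Singular adjoints are maximising. The converse holds if $d(t)\in\Int(D)$ almost everywhere. The next two assumptions will be shown to be generic.
\begin{description}
\item[(A3)] Every nonconstant process is simple.
\item[(A4)] Every point is the initial point, and also the final point, of regular processes of arbitrarily short duration.
\end{description}
We denote by $\X$ the set of points at which there is a constant process that is not simple. Reversing time, and replacing $\lambda(t)$ by $-\lambda(-t)$, leaves (A3), (A4) and $\X$ unchanged.

\section{A cone property of reachable sets}\label{sec:cone}

For $0<r<1$, an \emph{$r$-cone at $y$} is an open set of the form
\[
C(y,v,r)\triangleq\{y+hv+w:\ 0<h<r,\ |w|<rh\},\qquad |v|=1.
\]

\begin{proposition}\label{prop:cone}
Assume (A1), (A3) and (A4), and let $K$ be compact. There is $\tau_0>0$ such that, for each $\tau\in(0,\tau_0]$ and $y_*\in K\setminus\X$, the following holds for some $r>0$. If $x\in\RR^n$, $y\in R_\tau(x)$ and $|y-y_*|<r$, then $R_\tau(x)$ contains an $r$-cone at $y$. The same holds for $R_{-\tau}$.
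\end{proposition}

\begin{proof}
By time reversal it suffices to treat $R_\tau$. Choose $\tau_0$ so that solutions starting within distance $2$ of $K$ exist on $[-\tau_0,\tau_0]$ and move by less than $1$.

Let $\D$ be the set of measurable maps $[0,\tau]\to D$. In the weak-$*$ topology it is compact and metrisable, and convex open sets form a base. Let $E(x,d)$ be the final point of the process with initial point $x$ and disturbance $d$. Its derivative in a bounded direction $u$ is
\[
E'(x,d)u=\int_0^\tau\Phi(\tau,t)B(x(t))u(t)\,dt,
\]
where $\Phi$ is the transition matrix of the linearised system. Because the equations are affine in $d$, the trajectory and $\Phi$ depend continuously on $(x,d)$ in the uniform norm.

Let $E(x_*,d_*)=y_*$. We will show that, for all $(x,d)$ near $(x_*,d_*)$, the set $E(x,\D)$ contains a cone of fixed size at $E(x,d)$. This suffices: by compactness, finitely many such neighbourhoods contain every pair whose final point is close to $y_*$. Below we make linear changes of coordinates and use the maximum norm, which only affects the size of the cones.

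\emph{Case 1: the process $(x_*,d_*)$ is regular.} The set $L\triangleq E'(x_*,d_*)(\D-d_*)$ is convex and contains $0$. A vector $\lambda(\tau)$ annihilates $L$ exactly when the corresponding adjoint is singular, so $L$ spans $\RR^n$. Choose $e_1,\dots,e_n\in\D$ and coordinates such that the vectors $E'(x_*,d_*)(e_j-d_*)$ are the standard basis. Put
\[
\Psi(a)\triangleq E\Big(x,d+\sum_ja_j(e_j-d)\Big)-E(x,d)-a,\qquad a\in[0,\rho]^n,
\]
where $\rho\le1/n$, so that the disturbance is admissible. The derivative of $\Psi$ tends to zero as $(x,d,a)\to(x_*,d_*,0)$. Thus $\Psi$ is $\frac14$-Lipschitz if $\rho$ is small and $(x,d)$ is near $(x_*,d_*)$.

If $0<h\le\rho/2$ and $w\in[h/2,3h/2]^n$, the map $a\mapsto w-\Psi(a)$ is a contraction of $[0,2h]^n$ into itself. Its fixed point shows that $E(x,d)+w\in E(x,\D)$, which gives the cone.

\emph{Case 2: the process has a singular adjoint $\lambda\ne0$.} We proceed in three steps.

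\emph{Step 1: steering $n-1$ coordinates.} Let $\chi$ be the indicator function of $[\tau/2,\tau]$. The restriction of the process to this interval ends at $y_*\notin\X$, so it is simple. The convex set
\[
L'\triangleq\{E'(x_*,d_*)\chi(e-d_*):e\in\D\}
\]
lies in the hyperplane $\lambda(\tau)^\perp$. Linear forms that are nonpositive on $L'$ correspond to maximising adjoints of the restriction, so they are multiples of $\lambda(\tau)$. By separation, $L'$ is a neighbourhood of $0$ in the hyperplane.

Choose coordinates $E=(Y,Z)\in\RR^{n-1}\times\RR$, and disturbances $e_j^\pm\in\D$ for $j<n$, such that $E'(x_*,d_*)\chi(e_j^\pm-d_*)$ is $\pm$ the $j$th basis vector. Write $y_*=(Y_*,Z_*)$. For $a\in[-\rho,\rho]^{n-1}$ put $a_j^\pm\triangleq\max(\pm a_j,0)$ and
\[
d[a]\triangleq d+\chi\sum_{j<n}\big(a_j^+(e_j^+-d)+a_j^-(e_j^--d)\big).
\]
Differentiating on each orthant, as in Case 1, we find $\rho\le1/n$ and an open neighbourhood $V\times\W$ of $(x_*,d_*)$ on which $a\mapsto Y(x,d[a])-a$ is $\frac12$-Lipschitz. We may assume that $\W$ is convex and that $|Y-Y_*|\le\rho/4$ on $V\times\W$.

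For $|\eta-Y_*|\le\rho/4$, the contraction principle gives a unique $a$ with $Y(x,d[a])=\eta$. It depends continuously on $(x,d,\eta)$, and $|a|\le2|\eta-Y(x,d)|$. With this $a$, define $\zeta(x,d,\eta)\triangleq Z(x,d[a])$. Then $\zeta$ is continuous and, for a constant $c_1$,
\begin{equation}\label{eq:zeta}
(\eta,\zeta(x,d,\eta))\in E(x,\D),\qquad |\zeta(x,d,\eta)-Z(x,d)|\le c_1|\eta-Y(x,d)|.
\end{equation}

\emph{Step 2: the function $\zeta(x_*,\cdot,Y_*)$ is not constant on $\W$.} Suppose it is, so that it equals $Z_*$. By (A4) we can change $d_*$ on a short initial interval so that the process is regular there. Correct the result as in Step 1, with $\eta=Y_*$, and call it $\hat d$. If the interval is short enough, $\hat d\in\W$. Also $E(x_*,\hat d)=y_*$, and the process is regular because the correction acts only on $[\tau/2,\tau]$.

Take $e\in\D$, and put $d_\theta\triangleq\hat d+\theta(e-\hat d)$ for small $\theta>0$. Its correction $a(\theta)$ is $O(\theta)$, and by supposition $E(x_*,d_\theta[a(\theta)])=E(x_*,\hat d)$. Let $\theta\to0$ along a sequence for which $a(\theta)/\theta$ converges, say to $\alpha$. We obtain
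\[
E'(x_*,\hat d)(e-\hat d)=-\sum_{j<n}(\alpha_j^+w_j^++\alpha_j^-w_j^-),\qquad w_j^\pm\triangleq E'(x_*,\hat d)\chi(e_j^\pm-\hat d).
\]
Hence $E'(x_*,\hat d)(\D-\hat d)$ lies in a union of $2^{n-1}$ subspaces of dimension at most $n-1$. But this set is convex, contains $0$ and spans $\RR^n$, so it has interior points. This is a contradiction.

\emph{Step 3: filling the cone.} By Step 2, after changing the sign of $Z$ if necessary, there are $d^\sharp\in\W$ and $\gamma>0$ with $\zeta(x_*,d^\sharp,Y_*)>Z_*+\gamma$. By continuity,
\[
\zeta(x,d^\sharp,\eta)>Z(x,d)+\gamma
\]
for all $(x,d,\eta)$ near $(x_*,d_*,Y_*)$. Apply the intermediate value theorem to $\zeta(x,\cdot,\eta)$ on the segment from $d$ to $d^\sharp$. By \eqref{eq:zeta}, the set $E(x,\D)$ contains every $(\eta,z)$ with $\eta$ near $Y_*$ and
\[
c_1|\eta-Y(x,d)|\le z-Z(x,d)\le\gamma.
\]
These points include a cone of fixed size at $E(x,d)$.
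\end{proof}

\begin{remark}
Corank one alone would not be enough. For $\dot x_1=d$, $\dot x_2=x_1^2$ and $D=[0,1]$, the set $R_\tau(0)$ lies in the cusp $0\le x_2\le\tau x_1^2$. The singular adjoints of the constant process at the origin are the multiples of $(0,1)$, but $(-1,0)$ is also maximising.
\end{remark}

\section{The boundaries of invariant sets}\label{sec:boundary}

We say that $U\subset\RR^n$ has the \emph{$r$-cone property at $y_*$} if it contains an $r$-cone at each of its points $y$ with $|y-y_*|<r$. A \emph{Lipschitz graph} is the graph, in some orthonormal coordinates, of a Lipschitz function on a ball of $\RR^{n-1}$. The next fact is classical; compare \cite{BCLM}.

\begin{proposition}\label{prop:graphs}
If $U$ has the $r$-cone property at $y_*$, then $\partial U\cap\{|y-y_*|<r\}$ is covered by finitely many Lipschitz graphs. Their number, diameters and Lipschitz constants are bounded in terms of $n$ and $r$.
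\end{proposition}

\begin{proof}
By taking limits, each such boundary point $y$ has a cone $C(y,v,r)\subset U$. The cone is open, so it misses $\partial U$. Choose finitely many unit vectors $v_j$ such that every unit vector is within $r/2$ of one of them. Then $C(y,v_j,r/2)$ misses $\partial U$ for some $j$.

Sort the boundary points by $j$, and then into sets of diameter less than $r/2$. Let $y,y'$ lie in one such set, with $y'-y=hv_j+w$ and $w\perp v_j$. Neither point lies in the cone of the other, so $|h|\le2|w|/r$. Thus the set lies in a Lipschitz graph.
\end{proof}

\begin{proposition}\label{prop:sets}
Assume (A1)--(A4), and let $y_*\notin\X$. Each of the following sets has the $r$-cone property at $y_*$ for some $r>0$:
\begin{enumerate}
\item[(i)] the complement of $\M_T$, with $r$ independent of $T\in[0,\infty]$;
\item[(ii)] the admissible set $\A$, provided that $y_*\in G_-$;
\item[(iii)] the set $R_t(S)$, for any $t>0$ and $S\subset\RR^n$;
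\item[(iv)] any minimal nonempty compact RPI set.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\tau$ be small, as in Proposition~\ref{prop:cone}, and let $y$ be a point of the set near $y_*$.

(i) Some solution from $y$ satisfies $g_i(x(t))>0$ for an index $i$ and a finite time $t\le T$. If $t\ge\tau$, then $R_{-\tau}(x(\tau))$ misses $\M_T$, and it contains a cone at $y$ by Proposition~\ref{prop:cone}.

Suppose that $t<\tau$. By (A2), the set $\{g_i>0\}$ contains a cone of uniform size at each of its points in a bounded region. Transport the cone at $x(t)$ backwards with the same disturbance. The flow maps and their inverses have uniform local $C^2$ bounds, so the image contains a cone of uniform size at $y$. This image misses $\M_T$.

(ii) Take a process from $y$ that stays in $G$, so that $x(\tau)\in\A$. For small $\tau$, all processes of duration $\tau$ that end at $x(\tau)$ lie in $G_-$. Hence $R_{-\tau}(x(\tau))\subset\A$, and Proposition~\ref{prop:cone} applies.

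(iii) Take $\tau\le t$ and apply Proposition~\ref{prop:cone} to the last part of a process that leads from $S$ to $y$.

(iv) If $S$ is such a set, $R_1(S)$ is a nonempty compact RPI subset of $S$. So $S=R_1(S)$, and (iii) applies.
\end{proof}

\section{Genericity of the assumptions}\label{sec:generic}

Fix a smooth drift $f_0$ with at most countably many zeros, a smooth $n\times m$ matrix function $B_0$, and an integer $N>3n+2m$. Let $\PP$ be the space of polynomial $n\times m$ matrices of degree at most $N$. We take
\[
B=B_0+P,\qquad P\in\PP,
\]
and ``almost every'' refers to Lebesgue measure on $\PP$. Since $B_0$ is arbitrary, the resulting properties are prevalent in the sense of \cite{HSY}. A smooth function is \emph{flat} at a point if it vanishes there with all its derivatives.

\subsection{Nonconstant processes}

We first treat smooth disturbances, and then reduce measurable ones to this case.

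\begin{proposition}\label{prop:jets}
For almost every $P$ the following holds. Let $(x,d)$ be a smooth solution of $\dot x=f(x,d)$ near $t=0$, with $d(t)\in\RR^m$, $f_0(x(0))\ne0$ and $\dot x(0)\ne0$. Let $\lambda\ne0$ be an adjoint for which $\lambda^TB(x)$ is flat at $0$. Then neither of the following occurs:
\begin{description}
\item[(J1)] some component of $\dot d$ is flat at $0$;
\item[(J2)] $\dot d(0)\ne0$, and $\mu^TB(x)\dot d$ is flat at $0$ for an adjoint $\mu$ independent of $\lambda$.
\end{description}
\end{proposition}

\begin{proof}
All quantities are evaluated at $t=0$, and $v\triangleq\dot x(0)$. For every adjoint $\lambda$, the $k$th derivative of $\lambda^TB(x)$ equals $\lambda^TL_k$. The $n\times m$ matrix $L_k$ depends smoothly on $x$, on the $k$-jet of $B$ at $x$, and on the jet of $d$ of order less than $k$. Repeated differentiation shows that, for $k\ge1$, its $i$th column is
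\begin{equation}\label{eq:top}
T_iv-\sum_jd_jT_jf_i+\cdots,\qquad T_j\triangleq\frac{\partial^kf_j}{\partial x^k}[v,\dots,v,\,\cdot\,].
\end{equation}
The omitted terms contain only derivatives of $B$ of order less than $k$. Since $v\ne0$, the matrices $T_j$ can be chosen freely through the $k$th derivatives of $B$.

The linear map from $(T_j)$ to the leading terms in \eqref{eq:top} is onto. Indeed, if $(\xi_1,\dots,\xi_m)$ annihilates its image, then
\[
v\,\xi_j^T=d_j\sum_if_i\,\xi_i^T\qquad\text{for all }j.
\]
As $v\ne0$, this gives $\xi_j=d_j\xi$ for a single vector $\xi$. Substituting back yields $(v-Bd)\xi_j^T=0$. Since $v-Bd=f_0(x)\ne0$, all $\xi_j$ vanish.

Now vary $P$ by homogeneous polynomials centred at $x$, of degrees $1,\dots,N$. This keeps $B(x)$ fixed, and by triangularity the map $P\mapsto(L_1,\dots,L_N)$ is a submersion.

In the equations below, $d$ may be replaced by its Taylor polynomial of degree $N+1$. In case (J1), the data $(x,\lambda,d)$ depend on $2n+(m-1)(N+2)+1$ parameters for each choice of component. They satisfy the $mN$ independent equations $\lambda^TL_k=0$, $1\le k\le N$.

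In case (J2), the data $(x,\lambda,\mu,d)$ depend on $3n+m(N+2)$ parameters. There are $N$ further equations, which say that the derivatives of $\mu^TB\dot d$ of orders $1,\dots,N$ vanish. The $k$th derivative is $\mu^TL_k\dot d$ plus terms in $B(x),L_1,\dots,L_{k-1}$. Because $\lambda,\mu$ are independent and $\dot d\ne0$, all $(m+1)N$ equations are independent.

As $N>3n+2m$, in both cases there are more equations than parameters. The solutions, with $P$ included among the unknowns, form manifolds of dimension less than $\dim\PP$. Their projections to $\PP$ are null sets.
\end{proof}

\begin{proposition}\label{prop:A34}
For almost every $P$, assumptions (A3) and (A4) hold for every convex body $D$.
\end{proposition}

\begin{proof}
Take $P$ as in Proposition~\ref{prop:jets}, and such that $B\ne0$ at the zeros of $f_0$. Along any process, $\dot x=0$ almost everywhere on the preimage of a countable set. Hence, along a nonconstant process, the set $S_0$ of times at which $f(x,d)\ne0$ and $f_0(x)\ne0$ has positive measure.

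Since (J1) is excluded, a nonconstant process with constant disturbance is regular. At every point some $d\in D$ gives $f(x,d)\ne0$, so (A4) follows.

Suppose that (A3) fails. Then a nonconstant process has a singular adjoint $\lambda\ne0$ and an independent maximising adjoint $\mu$. The curve $p\triangleq(x,\lambda,\mu)$ solves an equation $\dot p=F(p,d)$, with $F$ smooth and affine in $d$.

\emph{Step 1: a minimal manifold.} Consider the smooth submanifolds $\Sigma\subset\RR^{3n}$ that contain $p(S)$ for some $S\subset S_0$ of positive measure. Choose one of least dimension. We may shrink $S$ freely as long as its measure stays positive, so we may assume that $\Sigma=\{p''=0\}$ in local coordinates $(p',p'')$. Minimality has the following consequence.
\begin{quote}
$(*)$ If a smooth function on $\Sigma$ vanishes at $p(t)$ for almost every $t\in S$, then it is flat at $p(t)$ for almost every $t\in S$.
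\end{quote}
Indeed, its differential vanishes at almost all these points, since the regular part of its zero set is a submanifold of smaller dimension. The argument can then be repeated with its partial derivatives.

\emph{Step 2: a feedback.} Write $\dot p''=\alpha(p)+\beta(p)d$. This expression vanishes almost everywhere on $S$. Shrink $S$ and the chart so that it vanishes on all of $S$, the matrix $\beta(p(t))$ has constant rank $q$ on $S$, and a fixed $q\times q$ minor is nonzero throughout the chart.

Solve the corresponding $q$ equations of $\alpha+\beta d=0$ for $q$ components of $d$, in terms of the remaining components $c\in\RR^{m-q}$. This gives a smooth feedback $d=\phi(p,c)$ that is affine in $c$. On $p(S)$ the full linear system is consistent and has rank $q$. Therefore $\alpha+\beta\phi(\cdot,c)$ vanishes on $p(S)$ for every $c$.

If $q=m$, then $d(t)=\phi(p(t))$ on $S$. In this case put
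\[
\psi(p)\triangleq\frac{\partial\phi}{\partial p}(p)\,F(p,\phi(p)).
\]
For almost every $t\in S$, the function $s\mapsto\mu(t)^TB(x(t))\phi(p(s))$ attains its maximum over $S$ at $s=t$, because $\mu$ is maximising. Differentiating at density points of $S$ gives $\mu^TB(x)\psi(p)=0$ almost everywhere on $S$. Shrink $S$ once more, so that $\psi(p(t))$ vanishes either for all $t\in S$ or for none.

\emph{Step 3: a smooth solution.} By $(*)$, there is $\bar t\in S$ such that the following functions, restricted to $\Sigma$, are flat at $p(\bar t)$:
\begin{itemize}
\item $\lambda^TB(x)$, and the coefficients of $\alpha+\beta\phi(\cdot,c)$ as an affine function of $c$;
\item if $q=m$, the function $\mu^TB(x)\psi$, and also $\psi$ if it vanishes on $p(S)$.
\end{itemize}
Choose $c$ with $\phi(p(\bar t),c)=d(\bar t)$. Let $\hat p$ be the smooth solution with $\hat p(0)=p(\bar t)$ under the feedback $\hat d=\phi(\hat p,c)$. For every $j$ we have $|\dot{\hat p}''(s)|\le C|\hat p''(s)|+C_j|s|^j$, so $\hat p''$ is flat at $0$ by Gronwall's inequality. Consequently all the listed functions are flat at $0$ along $\hat p$.

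If $q<m$, some component of $\hat d$ is constant, and (J1) occurs. If $q=m$, the derivative of $\hat d$ is $\psi(\hat p)$. Then (J1) occurs if $\psi$ vanishes on $p(S)$, and (J2) occurs otherwise. Each case contradicts Proposition~\ref{prop:jets}.
\end{proof}

\subsection{Constant processes}

A square matrix is \emph{cyclic} if its minimal and characteristic polynomials agree. This holds, for example, if its eigenvalues are distinct.

\begin{proposition}\label{prop:equilibria}
For almost every $P$, the set $\X$ is at most countable for every convex body $D$. Suppose also that the Jacobian of $f_0$ is cyclic at each zero of $f_0$. Then, for almost every $P$, there is an at most countable set $\Delta\subset\RR^m\setminus\{0\}$ such that $\X=\emptyset$ whenever $\partial D\cap\Delta=\emptyset$.
\end{proposition}

\begin{proof}
Consider pairs $(x,d)\in\RR^n\times\RR^m$ with $f(x,d)=0$ and $f_0(x)\ne0$. Then $d\ne0$, so $B(x)$ and $A\triangleq\partial f/\partial x(x,d)$ can be varied freely and independently through $P$. In a basis of $\RR^m$ whose first vector is $d$, write $B(x)=(b,B')$. The equation $f(x,d)=0$ becomes the $n$ conditions $b=-f_0(x)$. We count two kinds of triples $(x,d,\Lambda)$, where $\Lambda$ is a subspace orthogonal to the columns of $B(x)$.

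(a) The subspace $\Lambda$ has dimension $c\ge1$, and $A^T\Lambda\subset\Lambda$. There are $n+m+c(n-c)$ unknowns. Besides $b=-f_0$, there are $c$ conditions $\Lambda\perp f_0$, a further $c(m-1)$ conditions $\Lambda\perp B'$, and $c(n-c)$ conditions on $A$. These are independent, and the number of unknowns minus the number of conditions is $m(1-c)$.

(b) The matrix $B(x)$ has rank $q<\min(m,n)$, the subspace is a line $\RR\lambda$, and $\lambda^TAB(x)=0$. There are $2n+m-1$ unknowns. The rank condition says that $B'$ has rank $q-1$ modulo $f_0$, which has codimension $(n-q)(m-q)$. There are also $n$ conditions on $b$, $q$ on $\Lambda$ and $q$ on $A$. The difference is now $-(n-q-1)(m-q-1)\le0$.

Apply Sard's theorem to the projections of these solution manifolds to $\PP$. For almost every $P$, the set $\mathcal S$ of all such triples is at most countable, and in each of them $\Lambda$ is a line. Let $\Delta$ be the set of their $d$-components.

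Now take a constant process at a point $x$ with $f_0(x)\ne0$, and suppose that it has a singular adjoint $\lambda\ne0$. If $B(x)$ is injective, then $d$ is constant, and the values of the singular adjoints form a subspace as in (a). Otherwise, differentiating $\lambda^TB(x)=0$ shows that $(x,d(t),\RR\lambda(t))$ is a triple as in (b) for almost every $t$. Two independent singular adjoints would then give uncountably many triples at a single time.

In both cases the singular adjoints form a line, $x$ is a component of a triple in $\mathcal S$, and $d(t)\in\Delta$ almost everywhere. Since $f_0$ has at most countably many zeros, $\X$ is at most countable. If $\partial D\cap\Delta=\emptyset$, then $d(t)\in\Int(D)$ almost everywhere. Every maximising adjoint is then singular, so the process is simple.

Finally, let $x$ be a zero of $f_0$ with cyclic Jacobian $A$. For almost every $P$, the matrix $B(x)$ has full rank and the pair $(A,B(x))$ is controllable. If $m\ge n$, constant processes at $x$ are clearly regular. If $m<n$, they have $d=0$ and are regular by controllability.
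\end{proof}

\section{Characterisation of the invariance barrier}\label{sec:main}

We can now state the main result. Here $\Haus$ denotes $(n-1)$-dimensional Hausdorff measure.

\begin{theorem}\label{thm:main}
Let $f_0$ be a $C^\infty$ vector field on $\RR^n$ with at most countably many zeros. Let $B_0$ be a $C^\infty$ function with values in the $n\times m$ matrices, and let $N>3n+2m$. For almost every polynomial matrix $P$ of degree at most $N$, system \eqref{eq:sys} with $B=B_0+P$ has the following properties, for every convex body $D$ and all constraints satisfying (A2).
\begin{enumerate}
\item[(i)] The boundary $\partial\M$ is contained in countably many Lipschitz graphs. In particular, its Hausdorff dimension is at most $n-1$.
\item[(ii)] Suppose that the Jacobian of $f_0$ is cyclic at each of its zeros. There is an at most countable set $\Delta\subset\RR^m\setminus\{0\}$, depending only on $f_0$ and $B$, with the following property. If $\partial D\cap\Delta=\emptyset$, then $\X=\emptyset$, and each $\partial\M_T$ is contained in finitely many Lipschitz graphs. Moreover, there is a constant $C$ such that
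\[
\Haus(\partial\M_T)\le C\qquad\text{for all }T\in[0,\infty],
\]
and each $\partial\M_T$ is covered by at most $Ch^{1-n}$ balls of radius $h$, for $0<h\le1$.
\item[(iii)] The conclusion of (i) also holds for $\partial\A\cap G_-$, for $\partial R_t(S)$ with $t>0$ and $S$ arbitrary, and for the boundary of every minimal nonempty compact RPI set. Under the hypotheses of (ii), finitely many graphs suffice near each point of these sets.
\end{enumerate}
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:A34} and~\ref{prop:equilibria}, (A3) and (A4) hold and $\X$ is at most countable. By Propositions~\ref{prop:graphs} and~\ref{prop:sets}, each boundary in question is covered by finitely many Lipschitz graphs near each of its points outside $\X$. Countably many such neighbourhoods suffice, which proves (i) and the first part of (iii).

Under the hypotheses of (ii), $\X$ is empty by Proposition~\ref{prop:equilibria}, which completes (iii). The compact set $G$ is then covered by finitely many of the neighbourhoods in Proposition~\ref{prop:sets}(i). These do not depend on $T$, so Proposition~\ref{prop:graphs} gives the uniform bounds.
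\end{proof}

\begin{remark}
If $D=\varepsilon D_0$ with $0\in\Int(D_0)$, the condition $\partial D\cap\Delta=\emptyset$ excludes at most countably many amplitudes $\varepsilon>0$. The constant $C$ depends on the system, on $D$ and on $G$. The covering bound means that a grid of mesh $h$ has only $O(h^{1-n})$ cells on $\partial\M_T$, however long the horizon and however chaotic the drift.
\end{remark}

Finite area gives the barrier a normal, which turns out to be the adjoint. For a set $\Omega$ of finite perimeter, let $\partial^*\Omega$ be its reduced boundary and $\nu_\Omega$ its outward unit normal; see the appendix. The \emph{essential closure} of $\Omega$ is the set of points all of whose neighbourhoods meet $\Omega$ in positive volume.

\begin{theorem}\label{thm:exact}
Assume (A1)--(A4) and $\X\cap G=\emptyset$, as is the case in Theorem~\ref{thm:main}(ii). Then $\M$ has finite perimeter and is the closure of its interior, and $\partial^*\M$ is dense in $\partial\M$. Furthermore:
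\begin{enumerate}
\item[(i)] At every $\bar x\in\partial^*\M$ we have $H(\bar x,\nu_\M(\bar x))\le0$. If $\bar x\in G_-$, there is a process from $\bar x$ that runs along $\DMM$ on $[0,\bar t)$, where either $\bar t=\infty$ or $x(\bar t)\in G_0$. Its adjoint with $\lambda(0)=\nu_\M(\bar x)$ is maximising, and $H(x(t),\lambda(t))\equiv0$. If $\bar t<\infty$, then $\lambda(\bar t)$ is a positive multiple of $\nabla g_i(x(\bar t))^T$ for each active constraint.
\item[(ii)] Conversely, let $\Omega\subset G$ have finite perimeter, and suppose that
\begin{equation}\label{eq:ae}
H(x,\nu_\Omega(x))\le0\qquad\text{for $\Haus$-almost every }x\in\partial^*\Omega.
\end{equation}
Then the essential closure of $\Omega$ is RPI, and so is contained in $\M$.
\end{enumerate}
Thus, up to null sets, $\M$ is the unique set of largest volume among the subsets of $G$ that have finite perimeter and satisfy \eqref{eq:ae}.
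\end{theorem}

\begin{proof}
As in the previous proof $\Haus(\partial\M)<\infty$, so $\M$ has finite perimeter. If $x\in\M$, then for all small $\tau$ the set $R_\tau(x)\subset\M$ contains a cone, by Proposition~\ref{prop:cone}. Hence $\M=\cl(\Int(\M))$. Every ball centred on $\partial\M$ therefore meets both $\M$ and its open complement $U$ in positive volume. By the Gauss--Green formula it meets $\partial^*\M$.

(i) Put $\nu\triangleq\nu_\M(\bar x)$. We first show that
\begin{equation}\label{eq:tangent}
\bar x+hw+o(h)\in\cl(U)\ \text{ as }h\downarrow0\quad\Longrightarrow\quad\nu^Tw\ge0.
\end{equation}
Suppose that $\nu^Tw<0$. The set $U$ contains cones of uniform size at the points $\bar x+hw+o(h)$. It therefore fills a volume of order $h^n$ within distance $O(h)$ of $\bar x$, inside the half-space $\nu^T(y-\bar x)<0$. This contradicts Theorem~\ref{thm:gmt}(c).

The set $U$ is invariant under all backward solutions, and hence so is $\cl(U)$. Taking $w=-f(\bar x,e)$ in \eqref{eq:tangent}, with $e\in D$, gives $H(\bar x,\nu)\le0$.

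Let $\bar x\in G_-$. The process is obtained by the usual limit argument, \cite{Quincampoix,EAS}. Take points of $U$ tending to $\bar x$, and processes from them that leave $G$. Until they first meet $G_0$, these processes lie in $U\cap G$. A subsequence converges locally uniformly to a process in $\cl(U)$ that either reaches $G_0$ or is defined for all time. It starts in $\M$, so it lies in $\partial\M$. Let $\bar t$ be the first time at which it meets $G_0$.

Fix $t_1<\bar t$, a disturbance $e$, and a bounded measurable scalar function $\sigma$. For small $h>0$, solve
\[
\dot y=(1+h\sigma)f(y,d+h(e-d)),\qquad y(t_1)=x(t_1).
\]
This is a process with its time reparametrised, so $y(0)\in\cl(U)$. Expanding $y(0)$ in $h$ and applying \eqref{eq:tangent} gives
\[
\int_0^{t_1}\lambda^T\big(B(x)(e-d)+\sigma f(x,d)\big)\,dt\le0.
\]
As $e$ and $\sigma$ are arbitrary, $\lambda$ is maximising and $\lambda^Tf(x,d)=0$ almost everywhere. By continuity, $H(x,\lambda)\equiv0$.

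Finally, let $\bar t<\infty$, $g_i(x(\bar t))=0$ and $\nabla g_i(x(\bar t))w>0$. Then $x(\bar t)+hw\in U$ for small $h>0$. Transporting this point back with $d$ and using \eqref{eq:tangent} gives $\lambda(\bar t)^Tw\ge0$. Since $\lambda\ne0$, the final condition follows.

(ii) Fix $e\in D$. Let $X$ be a compactly supported smooth vector field that equals $f(\cdot,e)$ near $G$, and let $\varphi_t$ be its flow. Take a smooth density $\rho_0\ge0$ with compact support, and let $\rho_t$ be its push-forward by $\varphi_t$. By the Gauss--Green formula and \eqref{eq:ae},
\[
\frac{d}{dt}\int_\Omega\rho_t=-\int_\Omega\operatorname{div}(\rho_tX)=-\int_{\partial^*\Omega}\rho_t\,\nu_\Omega^TX\,d\Haus\ge0.
\]
As $\rho_0$ is arbitrary, $\varphi_t(x)\in\Omega$ for almost every $x\in\Omega$, for each $t\ge0$. Since $\varphi_t$ is a diffeomorphism, it maps the essential closure into itself. This compact subset of $G$ is therefore invariant under piecewise constant disturbances and, by approximation, under all disturbances.
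\end{proof}

The transport argument in (ii) is standard. What makes the characterisation exact is that $\M$ itself belongs to the class of sets considered. It gives the following rule for selecting among the curves of the barrier method.
\begin{enumerate}
\item[1.] Take as candidates the maximising extremals with $H=0$ that either end on $G_0$ with adjoint $\nabla g_i^T$, or remain in $G_-$ forever.
\item[2.] Consider the regions of finite perimeter in $G$ whose reduced boundary consists, up to a set of zero area, of points of two kinds: points of candidate curves with the adjoint as outward normal, and points of $G_0$ at which \eqref{eq:ae} holds.
\item[3.] The essential closure of each such region is RPI, and the largest of them is $\M$.
\end{enumerate}
This is a characterisation and not a finite algorithm. The second example below shows that a description by finitely many analytic pieces need not exist.

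\section{Examples}\label{sec:examples}

\subsection{Lorenz system with a scalar disturbance}

Consider
\[
\dot x_1=\sigma(x_2-x_1),\qquad \dot x_2=\rho x_1-x_2-x_1x_3+d,\qquad \dot x_3=x_1x_2-\beta x_3,
\]
with $\sigma\ne0$, $\beta\ne2\sigma$ and $D=[-\varepsilon,\varepsilon]$. A nonzero singular adjoint has $\lambda_2\equiv0$. By \eqref{eq:adj} this gives $\sigma\lambda_1+x_1\lambda_3=0$, so $\lambda_3$ never vanishes. A second differentiation gives $(\beta-2\sigma)x_1\lambda_3=0$. Hence $x_1\equiv x_2\equiv0$, $d=0$, and $\lambda$ is a multiple of $(0,0,e^{\beta t})$.

The singular processes are thus the motions along the $x_3$-axis, and they exist for every amplitude. They are simple because $0\in\Int(D)$. Processes with $d\equiv\varepsilon$ are regular, so (A3) and (A4) hold and $\X=\emptyset$. For every $\varepsilon>0$ and all constraints satisfying (A2), the MRPI has a boundary of finite area and Theorem~\ref{thm:exact} applies. Every minimal compact RPI set also has a boundary of finite area, including at the classical chaotic parameters.

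\subsection{A persistent failure of subanalyticity}

Individual reachable sets that are not subanalytic were constructed in \cite{LS}. The idea of making such behaviour persistent by raising the dimension comes from sub-Riemannian geometry, \cite{AG}.

\begin{proposition}\label{prop:wild}
Let $n=255$ and $D=[-1,1]$. There are polynomial constraints satisfying (A2), and a nonempty set of pairs $(f_0,f_1)$ that is open in the $C^8$ topology on a ball containing $G$, with the following property. For each pair $\M$ is finitely determined, and for each analytic pair $\M$ is not subanalytic.
\end{proposition}

\begin{proof}
Index the coordinates by the words $I$ of length at most $7$ in the letters $0,1$. Our set will be a neighbourhood of the system
\[
\dot x_I=-2x_I+x_{0I}+d\,x_{1I},
\]
where coordinates with longer indices are read as zero. The constraints are $g\triangleq x_\emptyset-1\le0$ and $|x|^2\le200^2$. We have $x^T\dot x\le(\sqrt2-2)|x|^2$. So, for all nearby systems, $|x|$ decreases at a uniform rate while $\frac12\le|x|\le200$, and $\M=\M_T$ for a common $T$.

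Put $d_0\triangleq1$ and $d_1\triangleq d$. For $I=i_1\cdots i_k$ define the Lie derivatives and iterated integrals
\[
J_I\triangleq L_{f_{i_1}}\cdots L_{f_{i_k}}g,\qquad E_I(t;d)\triangleq\int_{0<t_1<\dots<t_k<t}d_{i_1}(t_1)\cdots d_{i_k}(t_k)\,dt_1\cdots dt_k.
\]
Repeated integration gives
\begin{equation}\label{eq:CF}
g(x(t))=\sum_{|I|\le7}J_I(x(0))E_I(t;d)+\omega(t).
\end{equation}
Here $\omega$ is the sum, over $|I|=8$, of the same integrals with the additional factor $J_I(x(t_1))$.

For the unperturbed system, $J\triangleq(J_I)_{|I|\le7}$ is an invertible affine map, by triangularity. Let $z$ have coordinates $z_{0^j}=2^j$, for $0\le j\le7$, and zeros elsewhere. The subspace on which all coordinates containing the letter $1$ vanish is invariant under $f_0$, and $f_1$ is zero on it. From $z$ we therefore get, for every $d$,
\[
g(x(t))=e^{-2t}\sum_{j\le7}\frac{(2t)^j}{j!}-1.
\]
Thus $J(z)=0$, and $\omega(t)\le-\kappa t^8$ on $[0,T]$ for some $\kappa>0$.

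The ratio $\omega(t)/t^8$ depends continuously on the system and the initial point, uniformly in $t$ and $d$. For nearby systems and initial points near $z$, we thus have $-Ct^8\le\omega(t)\le0$. Also, $J$ remains a local diffeomorphism from points near $z$ onto a neighbourhood of $0$.

Let $c$ be a small vector supported on the words of length $7$. For $x(0)=J^{-1}(c)$, the sum in \eqref{eq:CF} equals $t^7\sum_Ic_IE_I(1;d(t\,\cdot))$. The bounds on $\omega$ then give
\begin{equation}\label{eq:section}
J^{-1}(c)\in\M\quad\Longleftrightarrow\quad\sum_Ic_IE_I(1;d)\le0\ \text{ for all }d.
\end{equation}

Let $V$ be the integration operator on $L^2[0,1]$, and put $Q\triangleq V^*V$ and $w\triangleq Vd$. The operator $Q$ is compact and self-adjoint, with eigenvalues $\xi_j=((j-\frac12)\pi)^{-2}$, $j\ge1$. Products of iterated integrals are sums of iterated integrals, with the lengths added. Since $Qw(t)=V^2w(1)-V^2w(t)$, the quantities $\|w\|^2$, $\|Vw\|^2$ and $\|Qw\|^2$ are linear combinations of the $E_I(1;d)$ with $|I|\le7$. Multiplying by powers of $E_0(1;d)=1$, we can write them using only words of length $7$. Let $c^0,c^1,c^2$ be the coefficient vectors.

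Multiples of the admissible $w$ are dense in $L^2[0,1]$. Fix a small $\delta>0$. For $(a,b)\in[-1,1]^2$, \eqref{eq:section} and the spectral theorem give
\[
J^{-1}\big(\delta(-c^2+ac^1-bc^0)\big)\in\M\quad\Longleftrightarrow\quad\xi_j^2-a\xi_j+b\ge0\ \text{ for all }j.
\]
The set on the right is convex and has infinitely many corners, at $(\xi_j+\xi_{j+1},\xi_j\xi_{j+1})$. If the system were analytic and $\M$ subanalytic, this set would be a compact subanalytic subset of the plane. Such a set has only finitely many corners, \cite{BM}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a smooth drift with at most countably many equilibria, almost every affine disturbance channel makes the invariance barrier rectifiable, for any number of inputs and any convex body of disturbance values. Under the additional conditions at equilibria, the barrier has finite area and the MRPI is characterised exactly by a Hamiltonian inequality on its normal. Finite determination is not needed for these results, and it does not guarantee a subanalytic boundary, even generically. We have not shown that the barrier is a Lipschitz manifold at points where several sheets meet, and this remains open.

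\appendix
\section{Sets of Finite Perimeter}

A measurable set has \emph{finite perimeter} if the distributional gradient of its indicator function is a finite measure. We use the following facts from \cite[Ch.~3]{AFP}.

\begin{theorem}[De Giorgi, Federer]\label{thm:gmt}
Let $\Omega\subset\RR^n$ be bounded and measurable.
\begin{enumerate}
\item[(a)] If $\Haus(\partial\Omega)<\infty$, then $\Omega$ has finite perimeter.
\item[(b)] If $\Omega$ has finite perimeter, it has a reduced boundary $\partial^*\Omega\subset\partial\Omega$ with an outward unit normal $\nu_\Omega$. For every $C^1$ vector field $X$,
\[
\int_\Omega\operatorname{div}X=\int_{\partial^*\Omega}\nu_\Omega^TX\,d\Haus.
\]
\item[(c)] In that case, for every $\bar x\in\partial^*\Omega$, the sets $(\Omega-\bar x)/h$ converge locally in measure to $\{y:\nu_\Omega(\bar x)^Ty\le0\}$ as $h\downarrow0$.
\end{enumerate}
\end{theorem}

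\end{document}
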